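\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\dn}{{\downarrow}}
\newcommand{\Pairs}{\mathcal{P}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\Hier}{\mathcal{H}}
\newcommand{\Rest}{\mathcal{R}}
\newcommand{\cl}[2]{\langle #1\rangle_{#2}}
\newcommand{\Solve}{\mathrm{Solve}}

\title{Horn minimization: NP-hard at treewidth two,\\
quasi-polynomial from a truth table}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Deciding whether a Horn formula is equivalent to a CNF formula within a given
size is NP-complete. It is proved to remain so when the input is a definite
Horn formula with at most three literals per clause whose primal graph has
treewidth two and pathwidth at most four. No restriction is placed on the
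equivalent formula. The bound on treewidth is optimal unless P=NP. Restricting
the number of variables has a different effect: every Horn formula over $n$
variables can be minimized in time $2^{O(n^2)}$, and in time $2^{O(n\log n)}$
if its clauses have bounded length. Horn functions can therefore be minimized
in time quasi-polynomial in their truth tables. These results hold both for the
number of literals and for the number of clauses.
\end{abstract}

\section{Introduction}

Horn minimization asks whether a Horn formula is equivalent to some CNF formula
with at most a given number of literal occurrences. It is NP-complete, as are
its variants for several other measures of
size~\cite{maier,ausiello,hk93,bc94}. Liberatore~\cite{liberatore} proves
hardness by making most clauses of a formula superirredundant, which forces
them into all its minimal forms. His reduction uses long clauses, and it copies
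the incidence graph of an arbitrary CNF formula into the Horn formula.

Stronger versions of this theorem restrict the shape of the clauses. Boros,
\v{C}epek and Ku\v{c}era~\cite{bck13} prove hardness for definite clauses of at
most three literals. Ku\v{c}era~\cite{kucera} proves it for the hydra formulae
of Sloan, Stasi and Tur\'an~\cite{hydras}, where each body has two variables
and entails all the others. Boros and Gruber~\cite{bg14} show that definite
formulae with $n$ variables and at most three literals per clause are hard to
minimize even within a factor $2^{\log^{1-o(1)}n}$. None of these results
bounds the treewidth of the formula.

Bounded treewidth makes satisfiability and model counting easy, because they
can be solved piece by piece. Minimization may instead replace the clauses of
one piece with clauses that reach into another. An example is
\[
F=\{\{s,y_i\}\to y_{i+1},\ \{s,y_{i+1}\}\to y_i \mid 1\le i<p\}.
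\]
This formula has treewidth two. Its minimal forms give each body $\{s,y_i\}$
one head, so that the variables $y_i$ form a cycle. Every cyclic order works,
however far apart its consecutive variables are in $F$. This article turns such
freedom into a hardness proof, and then shows a limit on how far hardness
extends.

\begin{itemize}

\item Horn minimization is NP-complete for definite input formulae with at most
three literals per clause, treewidth two and pathwidth at most four
(Theorem~\ref{hard}). Treewidth one is polynomial, so the boundary is exact.
Hardness also holds when each clause lies within ten consecutive variables
(Corollary~\ref{local}).

\item Every Horn formula over $n$ variables can be minimized exactly in time
$2^{O(n^2)}$ (Theorem~\ref{easy}). Hardness therefore does not extend to
functions given by their truth tables, unless all of NP can be solved in
quasi-polynomial time (Corollary~\ref{table}).

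\end{itemize}

No hardness result appears to have been known for any constant treewidth.
Neither does an algorithm running in time $2^{n^{O(1)}}$: exhaustive search is
exponential in the number of bodies, which may itself be exponential in $n$.
The second result also sets Horn functions apart from general ones, for which
minimizing the number of clauses is NP-hard even from a truth
table~\cite{masek,allender}.

Section~\ref{preliminaries} fixes the notation. Section~\ref{pairs} introduces
a class of formulae whose minimization amounts to choosing a bijection.
Section~\ref{treewidth} builds the reduction from them, and the appendix proves
it correct. Section~\ref{variables} presents the algorithm.
Section~\ref{conclusions} discusses what is left open.

\section{Preliminaries}
\label{preliminaries}

\subsection{Formulae}

A formula is a set of non-tautological clauses. Its size $\|A\|$ counts its
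literal occurrences, while $|A|$ counts its clauses. An assignment is
identified with the set of variables it makes true.

A Horn clause is written $P\to x$. Its body $P$ is the set of its negated
variables. Its head $x$ is its positive variable, or the symbol $\bot$ if it
has none. A Horn formula is definite if no head is $\bot$.

An implicate of a formula is a clause it entails. It is prime if no proper
subclause is an implicate. The prime implicates of a Horn formula are Horn, and
those of a definite formula are definite~\cite{hk92}. Shortening each clause to
a prime implicate increases neither measure, so minimization only needs to
consider formulae made of prime implicates.

\subsection{Forward chaining}

Forward chaining starts from a set $X$ of variables and repeatedly adds the
head of a clause of $A$ whose body is in the current set. If it adds $\bot$, it
also adds all variables. The result is the closure $A(X)$. A Horn formula $A$
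entails $P\to x$ exactly when $x\in A(P)$. A set of variables is said to be
derived when all its elements are.

\subsection{Treewidth}

The primal graph of a formula joins two variables if they share a clause. The
treewidth and pathwidth of the formula are those of this graph. A 2-tree is
built from an edge by repeatedly \emph{attaching} a new vertex to an existing
edge, that is, joining it to both ends. Each attachment creates a triangle. A
2-tree with at least three vertices is planar and has treewidth two.

A path decomposition is a sequence of sets of vertices, called bags, such that
each edge is inside a bag and the bags containing any one vertex form a
nonempty interval. A graph has pathwidth at most $p$ if it has a path
decomposition with bags of at most $p+1$ vertices.

\section{Pair systems}
\label{pairs}

The reduction follows the plan of Liberatore~\cite{liberatore}: some clauses
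are forced into every minimal formula, and the bound on size leaves little room
for the others. Here the forced clauses are binary. The others have two
variables in the body, and the body entails every variable. Without the binary
clauses, these are hydra formulae~\cite{hydras}.

Let $V$ be a set of variables and $I$ a set of clauses $x\to y$ over $V$. Let
$\Pairs$ be a family of at least two subsets of $V$ of two elements each,
called \emph{pairs}. The variables of a pair are \emph{partners}. The closure
$I(X)$ is written $\dn X$, and $x$ \emph{implies} the variables of $\dn x$. A
set $X$ is a \emph{key} if $\dn X$ contains a pair. A \emph{token} is a
variable that is the head of no clause of $I$.

\begin{definition}
\label{system}
The triple $(V,I,\Pairs)$ is a pair system if:
\begin{enumerate}
\item as a directed graph, $I$ is acyclic and has at most one path from any
variable to any other;
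\item no single variable is a key, and for each pair $P$ the only pair in
$\dn P$ is $P$;
\item there are as many tokens as pairs, and some pair contains no token.
\end{enumerate}
Its formula is $A^*=I\cup\{P\to x\mid P\in\Pairs,\ x\in V\setminus P\}$.
\end{definition}

The closure $A^*(X)$ is $V$ if $X$ is a key and $\dn X$ otherwise.

\begin{definition}
A solution of a pair system is a bijection $f$ from pairs to tokens such that
$A_f=I\cup\{P\to f(P)\mid P\in\Pairs\}$ satisfies $A_f(P)=V$ for every pair
$P$. The pair $P$ is said to buy the token $f(P)$.
\end{definition}

The next lemma relates solutions to minimization. It counts assignments that
must falsify different clauses, which is the method of essential
sets~\cite{essential}.

\begin{lemma}
\label{bijection}
The following are equivalent for a pair system: it has a solution; $A^*$ is
equivalent to a formula of size at most $2|I|+3|\Pairs|$; $A^*$ is equivalent
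to a formula of at most $|I|+|\Pairs|$ clauses.
\end{lemma}

\begin{proof}
If $f$ is a solution, $A_f$ is equivalent to $A^*$ and meets both bounds.
Conversely, let $B\equiv A^*$ consist of prime implicates and meet either
bound.

Let $x\to y$ be in $I$ and $M=\dn x\setminus\{y\}$. This set is not a model of
$A^*$. Both $M\cup\{y\}$ and $M\setminus\{x\}$ are: they are closed under $I$
by the first condition of Definition~\ref{system}, and contain no pair by the
second. A clause of $B$ falsified by $M$ therefore contains $y$ and $\neg x$.
Being prime, it is $x\to y$. This proves $I\subseteq B$.

Let $P$ be a pair. The set $\dn P$ is a key other than $V$, so it falsifies a
clause $K_P\to f(P)$ of $B$. Since $f(P)$ is not in $\dn K_P\subseteq\dn P$,
the body $K_P$ is a key. The pair in $\dn K_P$ can only be $P$, which gives
$\dn K_P=\dn P$. These clauses are thus different for different pairs, and each
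has at least three literals.

Neither bound allows any further clause. In the presence of $I$, the body $K_P$
can be replaced by $P$, so $A_f\equiv B$. Every token is derived from a pair
that contains no token, and hence is a value of $f$. Since tokens and pairs are
equally many, $f$ is a bijection between them.
\end{proof}

A pair has a single head, which must lead to another pair. The following lemma
extends the corresponding remark on hydras~\cite[Remark~3.4]{hydras}.

\begin{lemma}
\label{partner}
If $P$ buys $t$ in a solution, some variable of $\dn t\setminus\dn P$ is a
partner of a variable of $\dn P$.
\end{lemma}

\begin{proof}
If $P$ were the only pair in $\dn P\cup\dn t$, this set would be closed under
$A_f$ and different from $V$. It therefore contains another pair. That pair is
contained neither in $\dn P$ nor in $\dn t$.
\end{proof}

\section{Bounding the treewidth}
\label{treewidth}

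The reduction starts from positive even numbers $a_1,\ldots,a_m$ and $C$,
written in unary, with $a_1+\cdots+a_m=bC$ for a positive integer $b$. The
question is whether the numbers $a_i$ can be divided into $b$ groups of sum
$C$. This is NP-hard, as seen by doubling the numbers of an instance of
3-Partition~\cite{gj}.

The question can be phrased with coins of two kinds. A \emph{converter} of size
$a$ takes $a$ coins of one kind and only then returns $a$ coins of the other.
Each number $a_i$ is a converter from the first kind to the second. Another $b$
converters, of size $C$, go in the opposite direction. Starting with $C$ coins
of the first kind, all converters can be run exactly when the groups exist.
Ordering problems of this sort are familiar from deadlock
prediction~\cite{gold} and scheduling. The new step is to express one as the
minimization of a formula of treewidth two.

\subsection{Building a converter}

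Two variables $s_0$ and $s_1$, the \emph{centers}, stand for the two kinds. A
\emph{coin for $s$} is a pair. Spending it means letting it buy a \emph{slot of
$s$}, which is a token that implies the center $s$.

A converter of size $a$ from the center $s$ to the other center $s'$ has the
following binary clauses, where $\ell=a+1$. All its variables except $s$ and
$s'$ are its own.
\[
\begin{array}{ll}
x_j\to s,\quad x_j\to q_j & 0\le j\le\ell\\
t_j\to u_j & 1\le j\le\ell\\
t'_j\to u_j & 1\le j\le\ell-2\\
t_1\to v_0,\quad u_{j+1}\to v_j & 1\le j<\ell\\
u_\ell\to z,\quad t_{\ell+1}\to y_i\qquad & 1\le i\le a
\end{array}
\]
Its pairs are of five types.
\[
\begin{array}{lll}
\mbox{gates} & \{u_j,q_j\} & 0\le j\le\ell\\
\mbox{links} & \{u_j,v_j\} & 2\le j<\ell\\
\mbox{refunds, which are coins for $s$} & \{u_0,v_0\},\ \{u_1,v_1\}\\
\mbox{outputs, which are coins for $s'$} & \{z,y_i\} & 1\le i\le a\\
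\mbox{spokes} & \{s,u_0\},\ \{s,u_1\},\ \{s',z\},\ \{s,v_j\} & 0\le j<\ell
\end{array}
\]
Its tokens are the $a+2$ slots $x_j$, the \emph{starter} $u_0$ and the
\emph{inner tokens} $t_j$ and $t'_j$.

The intended behavior is that gate $j$ buys $t_{j+1}$. This yields one variable
of the next gate. The other comes from the slot $x_{j+1}$, so each step takes a
coin. The last gate releases the outputs. Two coins come back as refunds, which
makes the net price $a$. The links buy the tokens $t'_j$, leading forward
chaining back along the converter and out of it.

The spokes are what allows treewidth two. They are also a danger, since a spoke
could buy an inner token and skip the gates. The rest of the system prevents
this by including tokens that only spokes can buy, as many as the spokes.

\subsection{Joining the converters}

The pair system has a converter of size $a_i$ from $s_0$ to $s_1$ for each $i$,
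and $b$ converters of size $C$ from $s_1$ to $s_0$. It also has a variable $h$
and the following parts, where $1\le i\le C$:
\begin{itemize}
\item the starters $d$, $c_i$ and $c'_i$;
\item the spokes $\{s_0,s_1\}$, $\{s_0,h\}$, $\{s_1,h\}$, $\{s_1,d\}$,
$\{s_0,c_i\}$ and $\{s_0,c'_i\}$;
\item the \emph{initial coins} $\{c_i,c'_i\}$ and $\{h,d\}$, all of them coins
for $s_0$;
\item $C+1$ \emph{spare slots}, each a new variable $x$ with the clause
$x\to s_0$;
\item a \emph{filler} for each spoke of the system that contains no starter; a
filler is a new variable $g$ with the clause $g\to h$.
\end{itemize}

The following lemma is proved in the appendix.

\begin{lemma}
\label{correct}
This construction is a pair system. It has a solution if and only if
$a_1,\ldots,a_m$ can be divided into $b$ groups of sum $C$.
\end{lemma}

\subsection{Writing the formula}

The primal graph of $A^*$ is complete. An equivalent formula needs far fewer
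edges.

\begin{lemma}
\label{twotree}
The formula $A^*$ of this system is equivalent to a definite Horn formula $A$
with at most three literals per clause, treewidth two and pathwidth at most
four. The formula $A$ can be built in polynomial time.
\end{lemma}

\begin{proof}
Call $u_\ell,v_{\ell-1},u_{\ell-1},\ldots,v_1,u_1,t_1,v_0,u_0$ the spine of a
converter. Build a 2-tree from the edge $\{s_0,s_1\}$ by the following
attachments. The lower part of the table is applied to each converter.

\begin{center}
\begin{tabular}{ll}
new variable & attached to\\
\hline
$h$ & $\{s_0,s_1\}$\\
$c_i$, spare slots, fillers & $\{s_0,h\}$\\
$c'_i$ & $\{s_0,c_i\}$\\
$d$ & $\{s_1,h\}$\\
\hline
$u_\ell$ & $\{s,s'\}$\\
each later variable of the spine & $s$ and the previous one\\
$x_j$, $t'_j$, and $t_j$ for $2\le j\le\ell$ & $\{s,u_j\}$\\
$q_j$ & $\{x_j,u_j\}$\\
$z$ & $\{s',u_\ell\}$\\
$t_{\ell+1}$ & $\{s',z\}$\\
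$y_i$ & $\{z,t_{\ell+1}\}$
\end{tabular}
\end{center}

Every pair and every clause of $I$ is an edge of this graph. Every edge in the
right column is a key. Indeed, each variable of the spine is or implies a
partner of $s$, and the other cases are pairs or follow from $x_j\to s$,
$u_\ell\to z$ and $t_{\ell+1}\to y_1$.

Let $A$ comprise $I$ and the clauses $K\to x$ such that the edge $K$ is a key
and $K\cup\{x\}$ is a triangle. Its primal graph is the 2-tree, and $A^*$
entails it. Forward chaining with $A$ from a pair derives a triangle containing
that pair. Each triangle but the first shares a key with an earlier one, namely
the edge it was attached to, and either of the two derives the other. All
triangles are therefore derived. This proves that $A$ entails $A^*$.

Without the centers, the graph has a path decomposition with bags of at most
three variables. The component of $h$ has the bags $\{h,c_i,c'_i\}$ and a bag
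$\{h,x\}$ for each other variable $x$ in it. A converter has the bags
$\{z,t_{\ell+1},y_i\}$, then $\{z,u_\ell\}$, then the edges of the spine in
order. After the first bag containing $u_j$ come $\{u_j,x_j,q_j\}$ and a bag
$\{u_j,t\}$ for each inner token $t$ attached to $\{s,u_j\}$. Adding the
centers to all bags gives pathwidth at most four.
\end{proof}

\begin{theorem}
\label{hard}
Given $A$ and $k$, deciding whether some CNF formula $B\equiv A$ has
$\|B\|\le k$ is NP-complete for definite Horn formulae $A$ with at most three
literals per clause, treewidth two and pathwidth at most four. The same holds
with $|B|\le k$ in place of $\|B\|\le k$.
\end{theorem}

\begin{proof}
Hardness follows from Lemmas~\ref{bijection}, \ref{correct} and~\ref{twotree}.
For membership, $B$ can be taken to be Horn and no larger than $A$ in the
measure considered, and equivalence is checked by forward chaining.
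\end{proof}

Treewidth two cannot be lowered unless P=NP. A formula of treewidth one has at
most two literals per clause, and the number of clauses of such a formula can
be minimized in polynomial time~\cite{chang,hs11}. Making the result prime also
minimizes size, since all prime forms of it have the same unit clauses and no
clause longer than two.

\subsection{Making the clauses local}

The centers occur in many clauses, but hardness does not depend on this. At the
price of a larger constant treewidth, they can be spread over chains of
equivalent variables.

\begin{corollary}
\label{local}
Both problems of Theorem~\ref{hard} are NP-complete for definite Horn formulae
with at most three literals per clause, given with an order of the variables,
where each variable occurs at most five times and each clause lies within ten
consecutive variables.
\end{corollary}

\begin{proof}
Take $A$ and the path decomposition of Lemma~\ref{twotree}. Repeat bags so that
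each clause is assigned its own bag. Make a copy of each variable for each bag
containing it, and make consecutive copies equivalent by two binary clauses.
Write each clause of $A$ on the copies in its bag. Ordered by bag, the
resulting formula $A'$ has the required form.

Let $e$ be the total number of copies of the variables that have more than one.
The least size for $A'$ is shown to exceed that for $A$ by exactly $2e$, and
the least number of clauses by exactly $e$.

A formula equivalent to $A$ gives one equivalent to $A'$ by using one copy of
each variable and adding a cycle of binary clauses through the copies when they
are more than one. Conversely, let $B'\equiv A'$ consist of prime implicates.
No variable is a key, so forward chaining from a single copy only uses binary
clauses of $B'$. Since $I$ is acyclic, a path of them between two copies of a
variable stays among its copies. Each of the $e$ copies is therefore the head
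of a binary clause whose body is another copy of the same variable. Identifying
the copies turns these $e$ clauses into tautologies and the rest of $B'$ into a
formula equivalent to $A$.
\end{proof}

\section{Bounding the number of variables}
\label{variables}

In this section $A$ is an arbitrary Horn formula over $n$ variables, with at
most $k$ literals per clause. Its minimal forms may have exponentially many
clauses. The algorithm avoids guessing them all: it never holds more than $n+1$
guessed clauses at a time, and finds the others by contracting cycles as in the
minimum arborescence algorithm of Chu, Liu and Edmonds~\cite{chuliu,edmonds}.
Arborescences were used by B\'erczi et al.~\cite{keyhorn} to minimize key Horn
formulae approximately.

\subsection{Splitting the problem}

The \emph{class} of a Horn implicate $P\to x$ of $A$ is $A(P)$. If $B$ is a set
of such implicates, $B_T$ comprises those of class $T$, and $B_{<T}$ those
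whose class is strictly contained in $T$. That classes can be minimized
separately is known~\cite{maier,mr83,bcm26}. The form needed here follows.

\begin{lemma}
\label{classes}
Let $B$ be a set of Horn implicates of $A$. If $B\equiv A$, then
$(A_{<T}\cup B_T)(P)=T$ for every set of variables $P$, where $T=A(P)$. If this
equality holds for every body $P$ of $A$, then $B\equiv A$.
\end{lemma}

\begin{proof}
Forward chaining from $P$ only uses implicates whose class is contained in
$A(P)$. In particular, $A_{<T}$ entails $B_{<T}$. If $B\equiv A$ then
$T=(B_{<T}\cup B_T)(P)$, and the first claim follows. For the second, $B$
entails $A_{<T}$ by induction on $|T|$, and the equality shows that it then
entails $A_T$.
\end{proof}

Fix the class $T$ of a clause of $A$, and let $G=A_{<T}$. The task is to find a
smallest set $E$ of implicates of class $T$ such that $(G\cup E)(P)=T$ for all
bodies $P$ of $A_T$. The equality then holds whenever $A(P)=T$.

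Bodies of more than $k$ variables are not needed. Let $P\to x$ in $E$ have such
a body. If $G(P)=T$, the clause can be deleted. Otherwise $G(P)$ contains a
body $P'$ of $A_T$, and the clause can be replaced by the shorter $P'\to x$, or
deleted if $x\in P'$.

A \emph{node} is a set $u\ne T$ of at most $k$ variables with $A(u)=T$. The set
$U$ of nodes has at most $\min(2^n,(n+1)^k)$ elements. Let $\Cand$ comprise the
clauses $u\to x$ with $u\in U$ and $x\in T\setminus u$. For $E\subseteq\Cand$
and $Y\subseteq U$, the clauses of $E$ whose body is an element of $Y$ are
denoted by $E|Y$. The closure $(G\cup E)(u)$ is written $\cl{u}{E}$. A node $u$
\emph{reaches} $v\in U\cup\{T\}$ by $E$ if $v\subseteq\cl{u}{E}$. This relation
is transitive. The task is now to find a smallest $E\subseteq\Cand$ by which
every node reaches $T$.

\subsection{Cores}

This would be an arborescence problem if each node only relied on its own
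clauses. However, nodes that reach one another share their heads, and together
they may reach a node that none of them reaches alone.

\begin{definition}
A core $(W,S)$ comprises a nonempty set $W$ of nodes and a set
$S\subseteq\Cand|W$ by which they all reach one another. Its rank is the number
of different heads in $S$. A subcore of it is a core $(W',S')$ with
$W'\subseteq W$ and $S'\subseteq S$.
\end{definition}

The rank is at most $n+1$, however large the core. For every $u\in W$, the
closure $\cl{u}{S}$ contains all heads of $S$, and $(\{u\},\emptyset)$ is a
subcore.

\begin{lemma}
\label{sink}
Let $Y\subseteq U$ be nonempty and $O\subseteq(U\cup\{T\})\setminus Y$. Assume
that all bodies of $E\subseteq\Cand$ are in $Y\cup O$ and that every node of
$Y$ reaches an element of $O$ by $E$. Then there is a core $(W,S)$ with
$W\subseteq Y$ and $S\subseteq E$ whose nodes reach an element of $O$ by $S$.
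\end{lemma}

\begin{proof}
Choose $u\in Y$ so that $X=\cl{u}{E|Y}$ is minimal by containment. Let $W$
comprise the nodes of $Y$ contained in $X$, and let $S=E|W$. By minimality each
node of $W$ has closure $X$ under $G\cup E|Y$, and only clauses of $G\cup S$
apply inside $X$. This makes $(W,S)$ a core. If $X$ contained no element of
$O$, it would be closed under $G\cup E$, contrary to the assumption on $u$.
\end{proof}

\subsection{Hierarchies}

The algorithm works in a \emph{context} $(J,t,Q)$. The nodes of $J\subseteq U$
are to reach $t\in(U\cup\{T\})\setminus J$, and the clauses of
$Q\subseteq\Cand$ are already paid for. The cost of $E$ is
$w_Q(E)=\|E\setminus Q\|$, or $|E\setminus Q|$ when minimizing the number of
clauses. A core $(W,S)$ \emph{leaves} $Y\subseteq J$ if $W\subseteq Y$ and its
nodes reach an element of $(J\cup\{t\})\setminus Y$ by $S\cup Q$.

A \emph{hierarchy} is a family of subsets of $J$, called \emph{blocks}. Each
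block $Z$ carries a set of clauses $F_Z\subseteq\Cand|Z$ and a \emph{target} in
$(J\cup\{t\})\setminus Z$, which all its nodes reach by $F_Z\cup Q$. The family
must be obtainable from the empty one by adding one ready set at a time. A set
is \emph{ready} if it is either:
\begin{itemize}
\item $\{u\}$, for a node $u\in J$ that is in no block; or
\item the union of maximal blocks $Z_1,\ldots,Z_p$ that form a cycle: the
target of each is in the next, and the target of $Z_p$ is in $Z_1$.
\end{itemize}
Any two blocks are therefore disjoint or nested.

Let $Z$ be a block or a ready set, and $W$ a set of nodes that meets it. The
blocks that are maximal among those contained in $Z\setminus W$ form a
partition $\Rest(Z,W)$ of $Z\setminus W$. Their total cost is
\[
\rho(Z,W)=\sum_{Y\in\Rest(Z,W)}w_Q(F_Y).
\]
The next lemma shows that this cost is enough for all of $Z$ to reach $W$.

\begin{lemma}
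\label{targets}
Starting from a block of $\Rest(Z,W)$ and repeatedly moving to the block of
$\Rest(Z,W)$ that contains the current target ends with a target in $W\cap Z$.
\end{lemma}

\begin{proof}
By induction on $|Z|$. If $Z$ is a singleton, $\Rest(Z,W)$ is empty. Otherwise
$Z$ is the union of a cycle $Z_1,\ldots,Z_p$. The family $\Rest(Z,W)$ comprises
the blocks $Z_i$ disjoint from $W$ and the families $\Rest(Z_i,W)$ of the
others. From a block of the first kind, the targets follow the cycle until they
enter some $Z_i$ that meets $W$. The induction hypothesis applies from there.
\end{proof}

A core that leaves $Z$ thus gives a way for all of $Z$ to get out, at cost
$w_Q(S)+\rho(Z,W)$. The algorithm aims at doing no worse.

\begin{definition}
A block $Z$ is $r$-good if $w_Q(F_Z)\le w_Q(S)+\rho(Z,W)$ for every core
$(W,S)$ of rank at most $r$ that leaves $Z$.
\end{definition}

This property is not affected by blocks added later. It allows comparing the
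blocks with sets of clauses that are not cores.

\begin{lemma}
\label{compare}
Fix $E\subseteq\Cand$ and $W\subseteq J$. Call a block $Y$ that meets $W$ paid
if $w_Q(F_Y)\le w_Q(E|Y)+\rho(Y,W)$.
\begin{enumerate}
\item Let $Z$ be a block or a ready set, and $(W',S')$ a core with
$W'\subseteq W\cap Z$ and $S'\subseteq E$. If all blocks of $\Rest(Z,W')$ that
meet $W$ are paid, then
\[
w_Q(S')+\rho(Z,W')\le w_Q(E|Z)+\rho(Z,W).
\]
\item Assume that all blocks are $r$-good. A block $Y$ that meets $W$ is paid
if every block $Y'\subseteq Y$ that meets $W$ is left by a core $(W',S')$ of
rank at most $r$ with $W'\subseteq W$ and $S'\subseteq E$.
\end{enumerate}
\end{lemma}

\begin{proof}
The family $\Rest(Z,W)$ comprises the blocks of $\Rest(Z,W')$ disjoint from
$W$, and the families $\Rest(Y,W)$ of the blocks $Y\in\Rest(Z,W')$ that meet
$W$. The sets $E|Y$ for the latter blocks and $S'$ are disjoint subsets of
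$E|Z$. Summing the inequalities of these blocks proves the first claim.

The second is proved by induction on $|Y|$. Let $(W',S')$ be the core assumed
for $Y$ itself. Since $Y$ is $r$-good, $w_Q(F_Y)\le w_Q(S')+\rho(Y,W')$. The
blocks of $\Rest(Y,W')$ that meet $W$ are paid by induction, so the first claim
applies with $Z=Y$.
\end{proof}

\subsection{The algorithm}

The procedure $\Solve(J,t,Q,r,\Hier)$ receives a context, an integer $r\ge0$
and its own copy of a hierarchy $\Hier$ for that context. As long as some set
$Z$ is ready, it adds $Z$ as a block. The clauses $F_Z$ and the target are
those of the cheapest of the following proposals, where $t'$ ranges over
$(J\cup\{t\})\setminus Z$.

\begin{enumerate}
\item The set $\Cand|Z$, with target $t$.
\item For each $u\in Z$ that reaches $t'$ by $Q$: the union of the sets $F_Y$
for $Y\in\Rest(Z,\{u\})$, with target $t'$.
\item For each $D\subseteq\Cand|Z$ with $1\le|D|\le r$: the set
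\[
D\cup\Solve(Z,t',Q\cup D,r-|D|,\Hier'),
\]
with target $t'$. Here $\Hier'$ comprises the current blocks $Y\subseteq Z$
with $D|Y=\emptyset$, with their clauses and targets.
\end{enumerate}

When no set is ready, the procedure returns the union of the sets $F_Z$ of the
maximal blocks. These blocks then partition $J$ and form no cycle, so every
node of $J$ reaches $t$ by the returned clauses and $Q$.

Each proposal lets all of $Z$ reach its target. The first derives $T$ from
every node. The second works by Lemma~\ref{targets}, and the third by induction
on $r$. The family $\Hier'$ is a hierarchy for the new context because it
includes all blocks contained in its members, and its targets are in $Z$.

The point of the third proposal is that guessing $j$ clauses of a core lowers
by $j$ the rank of the cores that remain to be found.

\begin{lemma}
\label{good}
If all blocks of $\Hier$ are $r$-good, so are all blocks that
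$\Solve(J,t,Q,r,\Hier)$ adds to it.
\end{lemma}

\begin{proof}
The proof is by induction on $r$, and then on the order in which blocks are
added. Let $Z$ be the next one, and let $(W,S)$ be a core of rank at most $r$
that leaves it. Some proposal has to cost at most $w_Q(S)+\rho(Z,W)$.

Lemma~\ref{sink}, applied to $Y\cap W$ with $O=W\setminus Y$ and $E=S$, gives
the following fact in every context whose nodes include $W$.
\begin{quote}
$(*)$ A block $Y$ that meets $W$ without containing it is left by a proper
subcore of $(W,S)$.
\end{quote}

\medskip\noindent\textbf{The core can be assumed minimal.}
Suppose that a subcore $(W',S')$ also leaves $Z$. No block inside
$Z\setminus W'$ contains $W$. By $(*)$ and the second part of
Lemma~\ref{compare} with $E=S$, the blocks of $\Rest(Z,W')$ that meet $W$ are
paid. The first part gives $w_Q(S')+\rho(Z,W')\le w_Q(S)+\rho(Z,W)$. It is
therefore enough to treat the case where no proper subcore leaves $Z$.

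Let $t'\in(J\cup\{t\})\setminus Z$ be reached from the nodes of $W$ by
$S\cup Q$. If $S$ is empty, minimality makes $W$ a singleton, and the second
proposal costs $\rho(Z,W)$. From now on $S$ is not empty.

\medskip\noindent\textbf{The clauses to guess.}
Let $(W^*,S^*)$ be a proper subcore of largest rank $r^*$, and let $u\in W^*$.
Run forward chaining with $G\cup S$ from $\cl{u}{S^*}$, and let $D$ comprise
the clauses of $S$ that add a new head during this run. These heads differ from
each other and from the heads of $S^*$. Hence $r^*\le r'$, where $r'=r-|D|$.

The closure $\cl{u}{S^*\cup D}$ equals $\cl{u}{S}$, so it contains all heads of
$S$. With $Q'=Q\cup D$, the set $\cl{u}{S^*\cup Q'}$ is therefore closed under
$G\cup S\cup Q$, and contains $t'$. The set $D$ is not empty, since otherwise
$(W^*,S^*)$ would leave $Z$. The third proposal thus makes the call
$\Solve(Z,t',Q',r',\Hier')$.

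\medskip\noindent\textbf{The blocks of the call are good.}
Let $Y\in\Hier'$. Clauses with a body in $Y$ cost the same under $Q$ and $Q'$.
A core that leaves $Y$ in the new context also leaves it in the old one: either
its derivation uses no clause of $D$, or it first reaches the body of one,
which is a node of $Z\setminus Y$. The blocks of $\Hier'$ are therefore
$r'$-good in the new context. By induction on $r$, so are all blocks of the
hierarchy $\Hier''$ with which the call ends.

\medskip\noindent\textbf{The call adds no block disjoint from $W$.}
The blocks of $\Rest(Z,W)$ are in $\Hier'$, because the bodies of $D$ are in
$W$. They cover $Z\setminus W$. The first new block disjoint from $W$ would
have to be the union of a cycle of them, and Lemma~\ref{targets} excludes such
a cycle. The maximal blocks among those of $\Hier''$ disjoint from $W$ are thus
exactly $\Rest(Z,W)$, and they still cost $\rho(Z,W)$ in total.

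\medskip\noindent\textbf{The cost of the proposal.}
In the new context, every block of $\Hier''$ that meets $W$ is left by a proper
subcore of $(W,S)$. This is $(W^*,S^*)$ if the block contains $W$, and is given
by $(*)$ otherwise. All proper subcores have rank at most $r^*\le r'$. By
Lemma~\ref{compare} with $E=S$, all these blocks are paid. Summing over the
maximal blocks of $\Hier''$ bounds the cost under $Q'$ of the returned clauses
by $w_{Q'}(S)+\rho(Z,W)$. Since $D\subseteq S$, the proposal costs at most
\[
w_Q(D)+w_{Q'}(S)+\rho(Z,W)=w_Q(S)+\rho(Z,W). \qedhere
\]
\end{proof}

\begin{theorem}
\label{easy}
Given a Horn formula over $n$ variables, an equivalent CNF formula of least
size can be computed in time $2^{O(n^2)}$. The time is $n^{O(kn)}$ if the given
clauses have at most $k$ literals. The same bounds hold for an equivalent CNF
formula with fewest clauses.
\end{theorem}

\begin{proof}
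For the class $T$ of each clause of $A$, run
$\Solve(U,T,\emptyset,n+1,\emptyset)$. By Lemma~\ref{good}, all its blocks are
$(n+1)$-good. Let $E\subseteq\Cand$ be a cheapest set by which every node
reaches $T$. Lemma~\ref{sink} with $O=(U\cup\{T\})\setminus Y$ shows that each
block $Y$ is left by a core whose clauses are in $E$. Its rank is at most
$n+1$. By Lemma~\ref{compare} with $W=U$, the cost of $F_Y$ is at most that of
$E|Y$. Summing over the maximal blocks, the result costs no more than $E$. By
Lemma~\ref{classes}, the union of the results for all classes is equivalent to
$A$ and optimal.

Let $M=(n+1)|U|$, which is at least $|\Cand|$ and at least two. A call adds
fewer than $2M$ blocks. For each $j$ from $1$ to $r$, it therefore makes at
most $2M\cdot M\cdot M^j\le M^{4j}$ calls with parameter $r-j$. By induction, a
call with parameter $r$ gives rise to at most $(2M^4)^r$ calls, itself
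included. The remaining work is polynomial in $M$ and $\|A\|$ for each call.
The bounds follow from $r=n+1$ and $|U|\le\min(2^n,(n+1)^k)$.
\end{proof}

\begin{corollary}
\label{table}
A Horn function given by a truth table of $N$ rows can be minimized in time
$N^{O(\log N)}$, in size or in number of clauses. The corresponding decision
problems are not NP-hard unless every problem in NP can be solved in
quasi-polynomial time.
\end{corollary}

\begin{proof}
The function has $n=\log_2N$ variables. Its Horn implicates can be listed in
time polynomial in $N$, and Theorem~\ref{easy} applies to the formula they
form.
\end{proof}

\section{Conclusions}
\label{conclusions}

The NP-hardness of Horn minimization does not need the intricate formulae of
the earlier reductions~\cite{hk93,bck13,liberatore}. A tree of triangles is
enough. The difficulty lies in deciding which body receives which head, and the
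primal graph of the input does not confine that choice. The proof depends on
this: it says nothing about the variant where the minimized formula must also
have small treewidth. It concerns exact minimization, and neither implies nor
follows from the inapproximability results for unbounded
treewidth~\cite{bg14}. Pathwidths two and three are left open.

The exact dependence on the number of variables is also open. Liberatore's
reduction~\cite{liberatore} produces a number of variables linear in the size
of its input. Under the exponential time hypothesis, the sparsification
lemma~\cite{ipz} therefore rules out time $2^{o(n)}$ times a polynomial in the
size of the formula. Theorem~\ref{easy} gives $2^{O(n^2)}$. An algorithm
running in time $2^{O(n)}$ would close this gap and make minimization from a
truth table polynomial for Horn functions.

\appendix

\section*{Complete proof}

This appendix proves Lemma~\ref{correct}. The construction is first checked to
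be a pair system. A solution is then built from the groups. The last three
steps recover the groups from an arbitrary solution.

\medskip\noindent\textbf{The construction is a pair system.}

The clauses of $I$ that apply from any one variable form a tree, which gives
the first condition of Definition~\ref{system}.

Among the variables that occur in pairs, only $u_2,\ldots,u_\ell$ imply others.
Spokes, coins and gates $0$ and $1$ are therefore closed under $I$. The closure
of any other gate or link containing $u_j$ adds $v_{j-1}$, and also $z$ if
$j=\ell$. This creates no new pair. It also shows that only spokes have a
center in their closure.

Restricted to the variables that occur in pairs, the closure of a single
variable is a singleton or is contained in one of $\{s,q_j\}$,
$\{u_j,v_{j-1},z\}$ and $\{y_1,\ldots,y_a\}$. None of them contains a pair.
This gives the second condition.

Pairs and tokens are divided into four kinds of matching cardinality.
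\begin{itemize}
\item Each starter is in exactly one spoke, and no spoke has two. Spokes are
thus as many as starters and fillers together.
\item Both the coins for $s_0$ and the slots of $s_0$ number $C+1+bC+2m$.
\item Both the coins for $s_1$ and the slots of $s_1$ number $bC+2b$.
\item In each converter, both the gates and links together and the inner tokens
number $(\ell+1)+(\ell-2)$.
\end{itemize}
The pair $\{s_0,h\}$ contains no token. This gives the third condition.

\medskip\noindent\textbf{The groups give a solution.}

In each converter, gate $j$ buys $t_{j+1}$ and link $j$ buys $t'_{j-1}$. The
refunds $\{u_0,v_0\}$ and $\{u_1,v_1\}$ buy $x_1$ and $x_2$, respectively.

For each center $s$, list the starters $r_1,\ldots,r_p$ that are partners of
$s$. The spoke $\{s,h\}$ buys $r_1$, and $\{s,r_i\}$ buys $r_{i+1}$ for $i<p$.
The remaining spokes buy the fillers.

To feed a converter of size $a$ with $a$ coins is to let them buy its remaining
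slots $x_0,x_3,\ldots,x_\ell$. The coins $\{c_i,c'_i\}$ feed the converters of
the first group. The $C$ outputs of group $i$ feed the $i$-th converter from
$s_1$ to $s_0$. Its $C$ outputs feed the converters of group $i+1$ if $i<b$. If
$i=b$, they and $\{h,d\}$ buy the spare slots. This defines a bijection $f$.

Forward chaining with $A_f$ from $\{s_0,h\}$ derives all starters that are
partners of $s_0$, and hence the coins $\{c_i,c'_i\}$. Once the starter of a
converter and the coins that feed it are derived, so is the whole converter.
Indeed, $x_0$ completes gate $0$, and $t_1$ yields $v_0$ and $u_1$. The first
refund yields $x_1$, which completes gate $1$. Then $t_2$ yields $u_2$ and
$v_1$, and the second refund yields $x_2$. All slots are now derived, and the
other gates follow in order, with the links and the outputs.

In particular, the outputs of the first group are derived. They buy slots of
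$s_1$, which yields $s_1$ and then all starters that are partners of $s_1$. The
other converters follow in the order in which they are fed. All pairs are thus
derived, and with them all tokens and all variables.

It remains to show that every pair derives $\{s_0,h\}$. A spoke contains a
center, and it contains $h$ or derives it through a filler. If the center is
$s_1$, then $\{s_1,h\}$ derives $d$, and $\{h,d\}$ buys a slot of $s_0$. This
settles the spokes. A coin for $s$ contains a partner of $s$ and buys a slot of
$s$, so it derives a spoke. Link $j$ derives $\{u_{j-1},v_{j-1}\}$, and
eventually a refund. Gate $j$ derives $\{u_j,v_j\}$ if $j<\ell$ and an output
if $j=\ell$. Hence $f$ is a solution.

\medskip\noindent\textbf{Every solution respects the four kinds.}

Let now $f$ be an arbitrary solution. The closure of a starter or filler has
only one variable that occurs in a pair. These variables and their partners
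other than the centers are as follows.
\[
\begin{array}{l|ccccc}
\mbox{variable} & u_0 & c_i & c'_i & d & h\\
\hline
\mbox{partners} & q_0,\ v_0 & c'_i & c_i & h & d
\end{array}
\]
A pair that is not a spoke has no center in its closure. If its closure has a
partner from the second row, the pair also contains the variable above it. For
$v_0$, this holds because $v_0$ is implied by $t_1$ and not by $u_1$. By
Lemma~\ref{partner}, only spokes buy starters and fillers. By counting, spokes
buy nothing else.

Lemma~\ref{partner} also restricts the coins. The partners of a refund
$\{u_j,v_j\}$ outside it are $s$ and $q_j$, so it buys a slot of $s$. The coin
$\{c_i,c'_i\}$ buys a slot of $s_0$. An output $\{z,y_i\}$ buys a slot of $s'$
or $t_{\ell+1}$. The latter is impossible: from $\{s_0,h\}$, each of $y_i$ and
$t_{\ell+1}$ could then only be derived after the other. Finally, $\{h,d\}$
buys a slot of either center. The coins for $s_1$ already take all slots of
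$s_1$, so this is a slot of $s_0$.

The coins for each center thus buy exactly its slots. The inner tokens are left
to the gates and links.

\medskip\noindent\textbf{No gate is skipped.}

Run forward chaining with $A_f$ from $\{s_0,h\}$, one variable at a time. The
claim is that in each converter, for $0\le j\le\ell$, the slot $x_j$ is derived
before every inner token of index greater than $j$.

Let $t$ be the first such token to be derived. Its buyer $P$ is a gate or a
link that is already derived. By Lemma~\ref{partner}, it belongs to the same
converter. It contains some $u_i$, and $i\le j$ because for $i>j$ the variable
$u_i$ only follows from inner tokens of index $i$.

The partners of variables of $\dn P$ that lie outside $\dn P$ are among the
following:
\begin{itemize}
\item the centers and $q_i$, which no inner token implies;
\item $u_{i-1}$, which inner tokens imply only if their index is $i-1$;
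\item only if $P$ is a gate, $v_i$ when $i<\ell$ and $y_1,\ldots,y_a$ when
$i=\ell$; inner tokens imply these only if their index is $i+1$.
\end{itemize}
The index of $t$ is greater than $j\ge i$. By Lemma~\ref{partner}, $P$ is a
gate and $i=j$. It contains $q_j$, which only follows from $x_j$. This proves
the claim.

\medskip\noindent\textbf{A solution gives the groups.}

Call a converter complete once its token $t_{\ell+1}$ is derived. No output of
it is derived before that. By the previous step, all $a+2$ slots of a complete
converter are derived. Moreover, a refund $\{u_j,v_j\}$ is derived only after
$x_j$, because $v_j$ requires an inner token of index $j+1$. In each converter,
the number of derived slots minus the number of derived refunds is therefore
never negative, and is at least $a$ if the converter is complete.

At a given moment, let $\alpha$ be the total size of the complete converters
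from $s_0$ to $s_1$, and $\beta$ the number of complete converters from $s_1$
to $s_0$. Each derived slot was bought by its own derived coin for the same
center. Counting these for $s_1$ and for $s_0$ gives
\[
\beta C\le\alpha
\qquad\mbox{and}\qquad
\alpha\le C+1+\beta C.
\]

All converters are eventually complete. For $1\le i\le b$, consider the step at
which $\beta$ goes from $i-1$ to $i$. It does not change $\alpha$. The second
inequality before the step and the first after it give
$iC\le\alpha\le iC+1$. Since $\alpha$ and $C$ are even, $\alpha=iC$.

The numbers whose converters are complete at these $b$ steps thus form an
increasing chain of collections with sums $C,2C,\ldots,bC$. Their successive
differences are the required groups.\hfill$\Box$

\end{document}
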